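# How Many Knots Does the Oracle Normal Law Allow? Critical Exponents 1/2 and 2/3 in Generalized Functional Partially Additive Hybrid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized functional partially additive hybrid model, the oracle property of group SCAD asserts a normal limit for the whole vector of active spline coefficients. The dimension of this vector grows with the number $K$ of knots. We determine how fast $K$ may grow, measuring the error in Euclidean norm after standardization and conditionally on the covariates. We assume finitely many active components, a regular design with bounded functional scores, errors with bounded moments, undersmoothing, and $K=O(n^{2/3})$.

The answer depends on a net skewness determined by the response law and the link. When it does not average out, as for Poisson responses with the log link, the Wasserstein distance to the nearest Gaussian law has exact order $K/\sqrt n$. A normal approximation then holds if and only if $K=o(\sqrt n)$, and no deterministic bias correction or rescaling helps. For errors whose densities satisfy a Cheeger inequality, we find the leading term of the distance to the standard normal law. For such errors, a link that cancels the skewness makes the bias-centred vector normal for $K\le n^{2/3-\varepsilon}$. The same holds for counts after adding arbitrarily small Gaussian noise. The exponent $2/3$ cannot be raised in general.

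*Key words and phrases:* B-spline; diverging dimension; normalizing link; oracle property; quasi-likelihood; Stein's method.

## 1. Introduction

Regression on a curve and many scalar covariates is often carried out by combining a functional linear term with a sparse additive term. Du et al. (2019) studied this model with a known link, building on the spline theory of Stone (1986) and Wang et al. (2011). Liu et al. (in press) let the number of covariates diverge and selected components by group SCAD.

Theorem 2(b) of Liu et al. has an unusual form. It states a normal limit, for a general link and variance function, for the entire vector of active spline coefficients. That vector has dimension proportional to $K$, and their conditions keep $K$ below $n^{1/4}$. We ask for which $K$ the whole vector is really close to Gaussian, and whether the link affects the answer.

Most related work concerns finitely many contrasts. In dimension $D$, the condition $D^2/n\to0$, sometimes with logarithms, is classical (Portnoy (1988); He and Shao (2000)). It can be weakened to about $D^{3/2}/n\to0$ in robust regression (Mammen (1989)), and for general Z-estimators after jackknife bias correction (Lin et al. (2024)). For splines, Yoshida and Naito (2012) prove pointwise normality in generalized additive models, and Belloni et al. (2015) and Cattaneo et al. (2020) give strong approximations of least squares fits.

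For sums of independent vectors, Wasserstein bounds of order $D/\sqrt n$ are due to Zhai (2018), up to a logarithm, and to Courtade et al. (2019) and Bonis (2020). Fathi (2021) obtains faster rates when third moments vanish. Rio (2011) and Bonis (2024) study leading constants for sums in fixed dimension. Katsevich (2023) studies the role of skewness for posterior distributions. These results suggest that $K=o(\sqrt n)$ is sufficient in our problem. They do not show that it is necessary, and they do not describe the joint law of a nonlinear estimator beyond that range.

Under the conditions of Section 3 we prove three things.

1. If the net skewness does not average out, $K=o(\sqrt n)$ is necessary and sufficient, whatever Gaussian law is used. Thus bias correction, which removes the $\sqrt n$ barrier for contrasts, does not remove it for the vector.
2. For errors satisfying a Cheeger inequality, the estimator is approximated by an explicit quadratic function of a Gaussian vector up to $K=n^{2/3-\varepsilon}$. This gives the exact leading term of the Wasserstein distance.
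3. If the link cancels the skewness, the quadratic term disappears and the admissible exponent rises to $2/3$. For discrete responses this is proved after small Gaussian smoothing.

The skewness-cancelling link is classical in dimension one (Wilson and Hilferty (1931); Hougaard (1982)), as is the first-order bias (Cordeiro and McCullagh (1991)). To our knowledge, the effect of the link on the admissible dimension has not been noticed.

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. Proofs are in the Appendix.

## 2. Model and estimation

### 2.1 The model

Let $(Y_i,\mathbf Z_i,X_i)$, $i\le n$, be i.i.d., where $\mathbf Z_i\in[0,1]^{p_n}$ and $X_i$ is a fully observed centred curve in $L^2[0,1]$. Given the covariates, $Y_i$ has mean $\mu_i$ and variance $\sigma_i^2=\sigma^2V(\mu_i)$, and
$$
g(\mu_i)=\eta_i=\eta_0+\sum_{j=1}^{p_n}h_j(Z_{ij})+\langle\alpha,X_i\rangle,\qquad Eh_j(Z_{ij})=0 .
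$$
Exactly the first $s\ge1$ components are nonzero. The number $s$ and these components are fixed. The intercept may be omitted, as it is in Liu et al. Write $e_i=(Y_i-\mu_i)/\sigma_i$.

### 2.2 Quasi-likelihood estimation and standardization

Let $b_1,\dots,b_{K+1}$ be B-splines of fixed order with equally spaced knots. The centred basis is
$$
B_{k,j}=\sqrt K\Big\{b_{k+1}-\frac{Eb_{k+1}(Z_j)}{Eb_1(Z_j)}\,b_1\Big\},\qquad k\le K .
$$
Let $x_i$ collect the values $B_{k,j}(Z_{ij})$ for $j\le s$, the first $m$ empirical principal component scores of $X_i$, and the intercept. Its coefficient vector $\theta$ has a spline block $\zeta\in\mathbb R^d$, where $d=sK$. Put
$$
w_i=\{\sigma_ig'(\mu_i)\}^{-2},\qquad J=\sum_iw_ix_ix_i^\top,\qquad \theta^\circ=J^{-1}\sum_iw_ix_i\eta_i .
$$
Thus $\theta^\circ$ represents the true predictor in the working basis.

The oracle estimator $\hat\theta$ is the root of the quasi-score equation in the region $\max_i|x_i^\top\theta-\eta_i|\le(K/n)^{1/4}$. If there is no unique root there, set $\hat\theta=\theta^\circ$. Lemma 2 shows that this is very unlikely. For a concave quasi-likelihood, as assumed by Liu et al., the root is the global maximizer.

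Let $\Sigma_n$ be the spline block of $J^{-1}$. We study
$$
T_n=\Sigma_n^{-1/2}(\hat\zeta-\zeta^\circ).
$$
Write $T=J^{1/2}(\hat\theta-\theta^\circ)$. Then $T_n=PT$ for a matrix $P$ with $PP^\top=I_d$. Define
$$
u_i=\sqrt{w_i}\,J^{-1/2}x_i,\qquad H_{ij}=u_i\cdot u_j,\qquad v_i=Pu_i .
$$
Here $H$ is the weighted hat matrix, and $\sum_iv_iv_i^\top=I_d$.

## 3. Asymptotic properties

Let $\kappa_i$ be the conditional third moment of $e_i$. Define the curvature of the link and the *net skewness* by
$$
c_i=-\sigma_i\frac{g''(\mu_i)}{g'(\mu_i)},\qquad \chi_i=\kappa_i-3c_i .
$$
The results involve
$$
\mathfrak b_n=-\frac12\sum_ic_iH_{ii}v_i,\qquad 
\mathcal S_n=\sum_{i,j}\chi_i\chi_j(v_i\cdot v_j)^3,
$$
$$
\Lambda_n(x)=\frac16\sum_i\chi_i\{(v_i\cdot x)^2-|v_i|^2\}v_i,\qquad R_n=\frac{K^{3/2}}n+\sqrt{\frac Kn}.
$$

The first four conditions are used throughout.

**C1:** The vector $\mathbf Z_{\mathcal S}=(Z_1,\dots,Z_s)$ has a fixed density bounded away from zero and infinity. The active components are Hölder smooth of order $r>1$, and the spline order is at least $r$.

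**C2:** The expansion $X=\sum_j\xi_j\phi_j$ has eigenvalues $\nu_j\asymp j^{-a}$ with $a>1$, and $|\xi_j|\le C\nu_j^{1/2}$. The slope $\alpha=\sum_j\gamma_j\phi_j$ satisfies $\sum_j\gamma_j^2/\nu_j<\infty$. For every $\beta$, $E\operatorname{Var}(\langle X,\beta\rangle\mid\mathbf Z_{\mathcal S})\ge cE\langle X,\beta\rangle^2$.

Under C1 and C2 the predictors $\eta_i$ lie in a compact interval.

**C3:** On a neighbourhood of that interval, $g^{-1}$ is $C^4$ with positive derivative, and $V\circ g^{-1}$ is positive and $C^3$. Each conditional moment of $e_i$ is uniformly bounded.

**C4:** $n^{1/(2r)}\le K=O(n^{2/3})$, $\;n^{1/(2a)}\le m=o(K)$, and $mK=O(n)$.

The lower bounds in C4 control the approximation bias. The condition allows $K$ on both sides of $\sqrt n$, and allows $K\asymp n^{2/3}$ when $a\ge3/2$. The next two conditions are used only where stated.

**C5:** For some $l\le s$, the function $z\mapsto E(\chi_iw_i^{3/2}\mid Z_{il}=z)$ has constant sign and is bounded away from zero on some interval.

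**C6:** Given the covariates, $e_i$ has a density $p_i$ satisfying the Cheeger inequality $\min\{P(e_i\le x),P(e_i\ge x)\}\le Cp_i(x)$.

Condition C6 holds for log-concave errors and for gamma responses.

All laws below are conditional on the covariates. The statements hold for large $n$, on an event of the covariates whose probability tends to one. We write $W_p$ for the Euclidean Wasserstein distance, and $G,G'$ for independent $N(0,I_d)$ vectors, with $G'$ independent of the data. A sequence is *asymptotically Gaussian* if it can be coupled with Gaussian vectors, of any means and covariances, so that the Euclidean distance tends to zero in probability.

**Theorem 1.** *Assume C1–C4.*

*(a) $W_2(T_n,G)\le CK/\sqrt n$.*

*(b) Assume also C5, and fix $\omega\ge0$. Then every Gaussian vector $N$ satisfies*
$$W_2(T_n+\omega G',N)\ge cK/\sqrt n .$$
*Moreover, $T_n+\omega G'$ is asymptotically Gaussian if and only if $K=o(\sqrt n)$.*

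**Remark 1.** By Lemma 2 and Lyapunov's theorem, every unit contrast of $T_n-\mathfrak b_n$ is asymptotically $N(0,1)$ when $K\le n^{2/3-\varepsilon}$. Between the two exponents, the failure in (b) is therefore invisible to any fixed number of prespecified contrasts.

**Theorem 2.** *Assume C1–C4 and C6. For every $\varepsilon>0$,*
$$
W_2\big(T_n,\ \mathfrak b_n+G+\Lambda_n(G)\big)\le C_\varepsilon n^\varepsilon R_n .
$$
*Uniformly in $z\in\mathbb R^d$,*
$$
W_2(T_n-z,G)=\Big(|\mathfrak b_n-z|^2+\frac{\mathcal S_n}{18}\Big)^{1/2}+O(n^\varepsilon R_n).
$$

**Remark 2.** Under C5, $\mathcal S_n\asymp K^2/n$, while $n^\varepsilon R_n=o(K/\sqrt n)$ for small $\varepsilon$. Theorem 2 then gives the exact leading term throughout the range C4.

**Theorem 3.** *Assume C1–C4 and $\chi_i\equiv0$. Let $\varepsilon>0$.*

*(a) Under C6, $W_2(T_n-\mathfrak b_n,G)\le C_\varepsilon n^\varepsilon R_n$.*

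*(b) Without C6, for each fixed $\omega>0$,*
$$W_1(T_n-\mathfrak b_n+\omega G',\,G+\omega G')\le C_{\varepsilon,\omega}n^\varepsilon R_n .$$

*In both cases the distance tends to zero if $K\le n^{2/3-\delta}$ for some $\delta>0$.*

*(c) Let $g$ be the identity and $V\equiv1$. Let the errors be symmetric and independent of the covariates, with C6 and a nonzero fourth cumulant. Then $W_1(T_n,G)\ge cK^{3/2}/n$. If $K\asymp n^{2/3}$, no coupling makes $|T_n-G|$ tend to zero in probability.*

Finally, we return to the group SCAD criterion of Liu et al. It subtracts $n\sum_jp_{\lambda_n}(|\zeta_j|)$ from the quasi-likelihood of the model with all $p_n$ components.

**Corollary 1.** *Assume C1–C4. Let $p_n$ grow at most polynomially, and let all marginal densities of $\mathbf Z$ be uniformly bounded away from zero and infinity. Suppose that $\lambda_n\to0$ and $\lambda_n\ge n^\delta\sqrt{K/n}$ for some $\delta>0$. With probability tending to one, $\hat\theta$ padded with zeros is a strict local maximizer of the group SCAD criterion. The conclusions above about coupling in probability therefore apply to this local maximizer.*

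## 4. Examples

In an exponential dispersion family, $\kappa_i=\sigma V'(\mu_i)/\sqrt{V(\mu_i)}$. Hence $\chi\equiv0$ when $g'\propto V^{-1/3}$, whereas a canonical link gives $\chi_i=-2\kappa_i$.

| Response | Link | $\chi_i$ | Normal approximation under C1–C4 |
|---|---|---|---|
| Poisson | $\log\mu$ | $-2\mu_i^{-1/2}$ | if and only if $K=o(\sqrt n)$ |
| Gamma | $\log\mu$ | $-\sigma$ | if and only if $K=o(\sqrt n)$ |
| i.i.d. errors, $\kappa\ne0$ | $\mu$ | $\kappa$ | if and only if $K=o(\sqrt n)$ |
| Gamma | $\mu^{1/3}$ | $0$ | for $K\le n^{2/3-\delta}$, after centring |
| Poisson | $\mu^{2/3}$ | $0$ | for $K\le n^{2/3-\delta}$, after centring and smoothing |

Apart from the verification of C5's consequence in Lemma 1, the proofs use the design only through (A.2) below. The bounds therefore also apply to a one-way layout with $K$ equal groups and $P=I$. For gamma responses with link $\mu^\lambda$, Theorem 2 then gives
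$$
W_2(T_n,G)\sim\frac{\sigma K}{\sqrt n}\Big\{\frac{(1-\lambda)^2}4+\frac{(3\lambda-1)^2}{18}\Big\}^{1/2}.
$$
Centring removes the first term. Only the cube root removes the second.

For Poisson counts in the same layout, each coordinate of $T_n$ lies, near the origin, on a grid with spacing of order $\sqrt{K/n}$. Hence $W_2(T_n-\mathfrak b_n,G)\gtrsim K/\sqrt n$ for every link. So the smoothing in Theorem 3(b) cannot be dropped on the basis of (A.2) alone.

## 5. Discussion and concluding remarks

The accuracy of a joint normal law for spline coefficients is governed by a bias and a skewness tensor. The bias can be subtracted. The skewness is unaffected by shifting and cannot be removed by rescaling, but a suitable link cancels it and changes the admissible power of $n$.

Our results are conditional on the covariates and use the information at the true predictor. Estimated standardization can change the skewness. We have not treated Gaussian scores or measurement error in the curves. The exponent $2/3$ is attained up to $n^\varepsilon$, and its sharpness is proved only for the identity link. It remains open whether counts need smoothing when the splines are continuous.

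## Appendix: Proofs

### A.1 The design

We use $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random element. For tensors $A_i$ and vectors $y_i$,
$$
\Big|\sum_iA_i\otimes y_i\Big|\le\big\|[y_1,\dots,y_n]\big\|\Big(\sum_i|A_i|^2\Big)^{1/2}.\tag{A.1}
$$
The operator norm here is at most one when the $y_i$ are the $u_i$, the $v_i$, or the columns of $H$.

Put $\ell=C_0K/n$ with $C_0$ large. Then $n\ell^3\lesssim1$, $d\le n\ell$, and $R_n\asymp\sqrt{n\ell^3}+\sqrt\ell$. Let
$$
\varrho_i=\sqrt{w_i}(\eta_i-x_i^\top\theta^\circ),\qquad b=-\tfrac12\sum_ic_iH_{ii}u_i .
$$
We have $\sum_i\varrho_iu_i=0$, $Pb=\mathfrak b_n$, and $\mathcal S_n=|\sum_i\chi_iv_i^{\otimes3}|^2\lesssim\sum_i|v_i|^4$.

**Lemma 1.** *Under C1–C4, with probability tending to one,*
$$
\max_iH_{ii}\le\ell,\quad \max_i|u_i\cdot b|\lesssim\sqrt{\ell\log n},\quad |\varrho|\lesssim1,\quad\max_i|\varrho_i|\lesssim\sqrt\ell .\tag{A.2}
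$$
*Under C5 we also have $\mathcal S_n\gtrsim n\ell^2$.*

*Proof.* Let $\mathcal C$ and $\hat{\mathcal C}$ be the population and empirical second-moment operators of $X$. Set $\mathcal R=\mathcal C+\nu_m$ and $\hat{\mathcal R}=\hat{\mathcal C}+\nu_m$. By C2, $|\mathcal R^{-1/2}X|^2\lesssim m$.

Consider the vector formed by $\mathcal R^{-1/2}X$ and all $\sqrt K\,b_k(Z_l)$, $l\le s$. Its squared norm is $O(K)$ and its second-moment operator is bounded. Apply the operator Bernstein inequality (Minsker (2017)). With probability tending to one, its empirical second moment, with or without the weights $w_i$, is within $\delta_n=C\sqrt{K\log n/n}$ of the expectation in operator norm. In particular,
$$
(1-\delta_n)\mathcal R\preceq\hat{\mathcal R}\preceq(1+\delta_n)\mathcal R,\qquad \hat\nu_m\ge\nu_m/2,\qquad\hat\nu_{m+1}\le2\nu_m .
$$
By the scalar Bernstein inequality, each knot interval contains $O(n/K)$ observations.

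*Leverages.* An element of the working space has the form $f=f_0+\sum_lf_l(Z_l)+\langle X,\beta\rangle$, with centred splines $f_l$ and $\beta$ in the span of the first $m$ empirical eigenfunctions. Put
$$N(f)^2=f_0^2+\sum_l\|f_l\|_2^2+|\mathcal R^{1/2}\beta|^2 .$$
Since $\hat\nu_m\ge\nu_m/2$,
$$
|\mathcal R^{1/2}\beta|^2\lesssim\langle\beta,\hat{\mathcal C}\beta\rangle\le\langle\beta,\mathcal C\beta\rangle+\delta_n|\mathcal R^{1/2}\beta|^2 .
$$
Thus C1 and C2 give $Ef^2\asymp N(f)^2$. By the stability of B-splines, $f$ is a linear form in the vector above with coefficient norm $O(N(f))$. Hence its values $f_{(i)}$ satisfy
$$
n^{-1}\sum_iw_if_{(i)}^2\asymp N(f)^2,\qquad\max_if_{(i)}^2\lesssim KN(f)^2 .
$$
This bounds $H_{ii}=\sup_f w_if_{(i)}^2/\sum_jw_jf_{(j)}^2$.

*Approximation error.* Each $h_l$ has a centred spline approximation with uniform error $O(K^{-r})$. Let $\hat\Pi$ project onto the first $m$ empirical eigenfunctions. By C2, $|\hat{\mathcal R}^{-1/2}\alpha|\lesssim1$, so
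$$|\hat{\mathcal R}^{1/2}(I-\hat\Pi)\alpha|\lesssim\nu_m .$$
The resulting approximation to $(\eta_i)$ has sum of squared errors $O(nK^{-2r}+nm^{-2a})=O(1)$. Its largest squared error is $O(K^{-2r}+m^{1-2a})=O(\ell)$. Weighting this error vector and applying $I-H$ gives $\varrho$ and both bounds on it.

*Bias.* We have $u_i\cdot b=\sqrt{w_i}f_{(i)}$, where $f$ is the weighted least squares fit to data $y_i=O(\ell)$. Hence $N(f)\lesssim\ell$ and $|\langle X_i,\beta\rangle|\lesssim\sqrt m\,\ell$.

Let $\langle\cdot,\cdot\rangle_w$ be the weighted empirical inner product, normalized by $n$, and fix $l$. For $l'\ne l$, the bounded density and the concentration bound give
$$|\langle b_k(Z_l),f_{l'}\rangle_w|\lesssim\ell(K^{-1}+\delta_nK^{-1/2}).$$
The normal equations $\langle b_k(Z_l)-Eb_k(Z_l),y-f\rangle_w=0$ now yield
$$K|\langle b_k(Z_l),f_l\rangle_w|\lesssim\ell(\sqrt m+\delta_n\sqrt K).$$
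The matrix $K\langle b_k,b_{k'}\rangle_w$ is banded, with eigenvalues bounded away from zero and infinity. Its inverse therefore has bounded absolute row sums (Demko et al. (1984)). By C4,
$$\max_i|f_{(i)}|\lesssim\ell(\sqrt m+\delta_n\sqrt K)\lesssim\sqrt{\ell\log n}.$$

*Skewness.* Choose a set of B-splines, of cardinality of order $K$, with disjoint supports in the interval of C5. For each, define $y_k$ by $u_i\cdot y_k=\sqrt{w_i}\{b_k(Z_{il})-Eb_k(Z_l)\}$. Then $|y_k|^2\lesssim n/K$, and $|y_k\cdot y_{k'}|\lesssim n/K^2$ for $k\neq k'$.

Let $\mathcal K=\sum_i\chi_iu_i^{\otimes3}$. By C5 and Bernstein's inequality, the numbers $\langle\mathcal K,y_k^{\otimes3}\rangle$ have a common sign and modulus at least $cn/K$. Since $|\sum_ky_k^{\otimes3}|^2\lesssim n^3/K^2$, we obtain $|\mathcal K|^2\gtrsim K^2/n$.

By (A.1), contracting $\mathcal K$ with a unit vector gives squared norm $O(\ell)$. The kernel of $P$ has dimension at most $m+1$. Therefore $\mathcal S_n\ge|\mathcal K|^2-O(m\ell)\gtrsim K^2/n$. ∎

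From now on, fix a design satisfying Lemma 1.

### A.2 A quadratic expansion

Write $U\prec y$ if $P(|U|>n^\varepsilon y)=O(n^{-A})$ for all $\varepsilon,A>0$. All variables to which we apply this notation have polynomially bounded moments, so $U\prec y$ implies $\|U\|_2\lesssim n^\varepsilon y$.

We use two standard facts about independent centred variables with bounded moments.

- A multilinear form of fixed degree, with vector coefficients, is $\prec$ the root sum of squares of its coefficients (de la Peña and Giné (1999)).
- For matrices of polynomial size, $\|\sum_je_jA_j\|\prec\max(\|\sum_jA_jA_j^\top\|,\|\sum_jA_j^\top A_j\|)^{1/2}$. This follows from symmetrization and the matrix Khintchine inequality (Tropp (2015)).

Call a symmetric array of vectors $(q_{ij})$ *admissible* if, for all $j,y,z$,
$$
\sum_i|q_{ij}|^2\lesssim\ell^2,\quad |q_{jj}|\lesssim\ell^{3/2},\quad\sum_{i,j}(y\cdot q_{ij})^2\lesssim\ell|y|^2,\quad\sum_j\Big|\sum_iz_iq_{ij}\Big|^2\lesssim\ell|z|^2 .
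$$
For bounded $a_i$, the arrays
$$
(a_iu_i+a_ju_j)H_{ij}\qquad\text{and}\qquad\sum_ka_kH_{ki}H_{kj}u_k
$$
are admissible. Each bound follows from (A.1), $|H_{ij}|\le\ell$ and $\sum_jH_{ij}^2\le\ell$. For example, for the second array the first sum is $O(\sum_{i,k}H_{ki}^2H_{kj}^2)=O(\ell^2)$, and the last is $O(\sum_{j,k}(Hz)_k^2H_{kj}^2)=O(\ell|z|^2)$. The same holds with $v_i$ and $v_i\cdot v_j$ in place of $u_i$ and $H_{ij}$.

**Lemma 2.** *With probability $1-O(n^{-A})$ for every $A$, the root $\hat\theta$ exists, is unique, and is a strict local maximizer. Also $\max_i|x_i^\top\hat\theta-\eta_i|\prec\sqrt\ell$. There is an admissible array such that*
$$
T-\Big(b+\sum_ie_iu_i+\sum_{i\ne j}q_{ij}e_ie_j\Big)\prec R_n,\qquad
\sum_{i,j}q_{ij}\otimes u_i\otimes u_j=-\frac12\sum_ic_iu_i^{\otimes3}.\tag{A.3}
$$

*Proof.* Let $\rho=(g^{-1})'/(V\circ g^{-1})$. The score equation is $\Psi(T)=\sum_iu_i\psi_i(u_i\cdot T-\varrho_i)=0$, where
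$$
\psi_i(t)=\frac{Y_i-g^{-1}(\eta_i+t/\sqrt{w_i})}{\sigma_i}\cdot\frac{\rho(\eta_i+t/\sqrt{w_i})}{\rho(\eta_i)} .
$$
By C3, there are bounded $a_i,a_i'$ such that, for small $t$,
$$
\psi_i(t)=e_i-t+a_ie_it-(a_i+c_i/2)t^2+a_i'e_it^2+O\{(1+|e_i|)|t|^3\},
$$
$$
\psi_i'(t)=-1+a_ie_i+O\{(1+|e_i|)|t|\}.
$$
Put $S=\sum_ie_iu_i$, $y_i=u_i\cdot S$, and
$$Q=\sum_iu_i\{a_ie_iy_i-(a_i+c_i/2)y_i^2\}.$$
Then $Q=\sum_{i,j}q_{ij}e_ie_j$ with the admissible array
$$
q_{ij}=\tfrac12(a_iu_i+a_ju_j)H_{ij}-\sum_k(a_k+c_k/2)H_{ki}H_{kj}u_k .
$$
The identity $\sum_jH_{ij}u_j=u_i$ gives the tensor formula in (A.3). Also $\sum_iq_{ii}=b$ and $\sum_iq_{ii}(e_i^2-1)\prec\sqrt{n\ell^3}$. It therefore suffices to compare $T$ with $S+Q$.

Admissibility gives $Q\prec\sqrt n\,\ell$ and $u_i\cdot(Q-b)\prec\ell$. Put $t_i=u_i\cdot(S+Q)-\varrho_i$. By (A.2),
$$\max_i(|y_i|+|t_i|)\prec\sqrt\ell,\qquad |t-y|\prec\sqrt n\,\ell+1 .$$
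The matrix $M=\sum_ia_ie_iu_iu_i^\top$ has $\|M\|\prec\sqrt\ell$. Substitution shows that $\Psi(S+Q)$ equals
$$
MQ-\sum_ia_ie_i\varrho_iu_i+\sum_ia_i'e_iy_i^2u_i+\sum_iu_i\,O\{(1+|e_i|)(|t_i^2-y_i^2|+|t_i|^3)\}.
$$
The first, second and fourth terms are $\prec R_n$ by the preceding bounds and (A.1).

For the third term, write
$$
y_i^2=\sum_{j\ne i}H_{ij}^2+\sum_{j\ne k;\ j,k\ne i}H_{ij}H_{ik}e_je_k+\text{remainder},
$$
where the remainder is $\prec\ell^{3/2}$. The two displayed sums produce a linear and a cubic multilinear form, each with squared coefficient sum $O(n\ell^3)$. The remainder is handled by (A.1). Thus $\Psi(S+Q)\prec R_n$.

On the convex region defining $\hat\theta$, the difference $-\nabla\Psi-(I-M)$ has operator norm $\prec\ell^{1/4}$. Hence $-\nabla\Psi\succeq I/2$ there, outside an event of probability $O(n^{-A})$. The ball with centre $S+Q$ and radius $3|\Psi(S+Q)|$ lies in that region, because $R_n\lesssim1$. Since $\Psi$ is a gradient, strong concavity gives a root in this ball, unique in the region. All assertions follow. ∎

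### A.3 Two Gaussian approximations

For a centred vector $F\in\mathbb R^d$, set $F_t=F+\sqrt t\,G'$. For a smooth bounded field $\varphi$, put
$$
D_t(\varphi)=E\{F\cdot\varphi(F_t)-\operatorname{div}\varphi(F_t)\}.
$$
The path $F_t/\sqrt{1+t}$ has velocity $\frac12(1+t)^{-3/2}(G'/\sqrt t-F)$. The Otto–Villani (2000) bound, in dual form, is therefore
$$
W_2(F,G)\le\frac12\int_0^\infty(1+t)^{-3/2}\sup_{\|\varphi(F_t)\|_2\le1}|D_t(\varphi)|\,dt .\tag{A.4}
$$
Differentiating the mean of a Lipschitz function along the same path gives
$$
W_1(F+\omega G',G+\omega G')\le\frac{\sqrt{1+\omega^2}}2\int_{\omega^2}^\infty(1+t)^{-3/2}\sup_{|\varphi|\le1}|D_t(\varphi)|\,dt .\tag{A.5}
$$
If a tensor $\Gamma$ and $F$ are jointly independent of $G'$, Gaussian integration by parts gives
$$
|E\langle\Gamma,\nabla^k\varphi(F_t)\rangle|\le\sqrt{k!}\;t^{-k/2}\|\Gamma\|_2\|\varphi(F_t)\|_2 .\tag{A.6}
$$

The next proof adapts the exchangeable-pair argument of Bonis (2020).

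**Lemma 3.** *$W_2(\sum_ie_iv_i,G)\lesssim\sqrt n\,\ell$.*

*Proof.* For $t\le\ell$, the supremum in (A.4) is at most $\sqrt d(1+t^{-1/2})$. This range contributes $O(\sqrt n\,\ell)$.

For $t>\ell$, let $e_i'$ be independent copies of the errors. Put $\Delta_i=e_i'-e_i$ and $\bar\Delta_i=\Delta_i1\{\ell\Delta_i^2\le t\}$. Exchangeability gives
$$E\big[\bar\Delta_iv_i\cdot\{\varphi(F_t)+\varphi(F_t+\bar\Delta_iv_i)\}\big]=0 .$$
Use $E(\Delta_i\mid e)=-e_i$ and expand the Gaussian convolution of $\varphi$ in its power series. We obtain $D_t(\varphi)=\sum_{k\ge0}E\langle\Gamma_k,\nabla^k\varphi(F_t)\rangle/k!$, where
$$
\Gamma_0=\sum_i(\bar\Delta_i-\Delta_i)v_i,\qquad\Gamma_1=\sum_i(\bar\Delta_i^2/2-1)v_i^{\otimes2},
$$
$$
\Gamma_k=\tfrac12\sum_i\bar\Delta_i^{k+1}v_i^{\otimes(k+1)}\quad(k\ge2).
$$
The summands of $\Gamma_0$ and $\Gamma_2$ are independent and centred, and $|E\bar\Delta_i^2/2-1|\lesssim\ell/t$. Thus
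$$
\|\Gamma_0\|_2\lesssim\sqrt n\,\ell\,t^{-1/2},\qquad\|\Gamma_1\|_2\lesssim\sqrt n\,\ell+\sqrt{n\ell^3}/t,\qquad\|\Gamma_2\|_2\lesssim\sqrt{n\ell^3}.
$$
For $k\ge3$, (A.1) and $|\bar\Delta_i|^{k+1}\le\Delta_i^4(t/\ell)^{(k-3)/2}$ give $\|\Gamma_k\|_2\lesssim\sqrt{n\ell^3}\,t^{(k-3)/2}$, uniformly in $k$.

By (A.6), the supremum in (A.4) is $O(\sqrt n\,\ell\,t^{-1/2}+\sqrt{n\ell^3}\,t^{-3/2})$. Integration completes the proof. ∎

In the next lemma, the quadratic term cancels the skewness of the linear term. The idea of integrating by parts twice comes from higher-order Stein kernels (Fathi (2021)).

**Lemma 4.** *Let $(q_{ij})$ be an admissible array in $\mathbb R^d$ with*
$$\sum_{i,j}q_{ij}\otimes v_i\otimes v_j=-\tfrac16\sum_i\kappa_iv_i^{\otimes3},$$
*and let $F=\sum_ie_iv_i+\sum_{i\ne j}q_{ij}e_ie_j$. Under C6, $W_2(F,G)\lesssim n^\varepsilon\sqrt{n\ell^3}$. Without C6, the same bound holds for $W_1(F+\omega G',G+\omega G')$, for each fixed $\omega>0$.*

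*Proof.* Define
$$
\pi_i=2\sum_{j\ne i}q_{ij}e_j,\qquad\tilde v_i=v_i+\pi_i,\qquad N_i=(v_i+\pi_i/2)\otimes\tilde v_i,
$$
$$
M_j=\sum_{i\ne j}(2v_i\otimes q_{ij}+q_{ij}\otimes v_i).
$$
Then $\pi_i$ does not involve $e_i$, $\partial F/\partial e_i=\tilde v_i$, and $F=\sum_ie_i(v_i+\pi_i/2)$. Moreover,
$$
\sum_iN_i=I+\sum_je_jM_j+\tfrac12\sum_i\pi_i\otimes\pi_i .\tag{A.7}
$$
Admissibility, (A.1) and the two standard facts give
$$
|M_j|\lesssim\ell,\qquad\pi_i\prec\ell,\qquad\|[\pi_1,\dots,\pi_n]\|\prec\sqrt\ell .\tag{A.8}
$$
The tensor in the hypothesis is symmetric. If the terms $i=j$ were included in $M_j$, then $\sum_jM_j\otimes v_j$ would equal $-\frac12\sum_j\kappa_jv_j^{\otimes3}$. Bounding those terms by (A.1) gives the key cancellation
$$
\Big|\sum_j\big(\tfrac12\kappa_jv_j^{\otimes2}+M_j\big)\otimes v_j\Big|\lesssim\sqrt{n\ell^4}.\tag{A.9}
$$

*Under C6.* Define
$$
\tau_i(x)=\frac{E[e_i1\{e_i>x\}]}{p_i(x)},\qquad\tilde\tau_i(x)=\frac{E[(\tau_i(e_i)-1)1\{e_i>x\}]}{p_i(x)} .
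$$
By C6, the overshoot beyond any point, on either side of the median, is dominated by a fixed exponential law. Both functions are therefore $O(1+|x|)$. Evaluated at $e_i$, they satisfy
$$
Ee_if(e_i)=E\tau_if'(e_i),\quad E(\tau_i-1)f(e_i)=E\tilde\tau_if'(e_i),\quad E\tau_i=1,\quad E\tilde\tau_i=\kappa_i/2 .
$$
One integration by parts gives $D_t(\varphi)=E\langle\sum_i\tau_iN_i-I,\nabla\varphi(F_t)\rangle$. By (A.7), $\sum_i\tau_iN_i-I=L+\Gamma_1$, where
$$
L=\sum_j\{(\tau_j-1)v_j^{\otimes2}+e_jM_j\},
$$
$$
\Gamma_1=\sum_i(\tau_i-1)(v_i\otimes\pi_i+\tfrac12\pi_i\otimes v_i)+\tfrac12\sum_i\tau_i\pi_i\otimes\pi_i .
$$
Independence gives $\|L\|_2\lesssim\sqrt n\,\ell$. The first sum in $\Gamma_1$ is a degenerate second-order statistic, with second moment $O(\ell\sum_{i,j}|q_{ij}|^2)=O(n\ell^3)$. The second sum is $\prec\sqrt{n\ell^3}$ by (A.1) and (A.8).

A second integration by parts gives $E\langle L,\nabla\varphi(F_t)\rangle=E\langle\Gamma_2,\nabla^2\varphi(F_t)\rangle$, where
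$$
\Gamma_2=\sum_j(\tilde\tau_jv_j^{\otimes2}+\tau_jM_j)\otimes(v_j+\pi_j).
$$
The part with last factor $v_j$ has mean bounded by (A.9) and variance $O(n\ell^3)$. The part with last factor $\pi_j$ is $\prec\sqrt{n\ell^3}$ by (A.1) and (A.8).

By (A.6), the supremum in (A.4) is at most a constant times
$$
\min\big\{\sqrt n\,\ell\,t^{-1/2},\ n^\varepsilon\sqrt{n\ell^3}\,(t^{-1/2}+t^{-1})\big\}.
$$
Use the first bound for $t\le\ell$ and the second for $t>\ell$. The resulting logarithm is absorbed into $n^\varepsilon$.

*Without C6.* Let $e_i^*$ be independent zero-biased variables, so that $Ee_if(e_i)=Ef'(e_i^*)$ (Goldstein and Reinert (1997)). The differences $d_i=e_i^*-e_i$ have bounded moments and mean $\kappa_i/2$. We obtain
$$
EF\cdot\varphi(F_t)=\sum_iE\langle N_i,\nabla\varphi(F_t+d_i\tilde v_i)\rangle,
$$
$$
Ee_i\langle M_i,\nabla\varphi(F_t)\rangle=E\langle M_i\otimes\tilde v_i,\nabla^2\varphi(F_t+d_i\tilde v_i)\rangle .
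$$
Expand both through the fourth derivative of $\varphi$ and use (A.7). Up to a Taylor remainder,
$$
D_t(\varphi)=\tfrac12E\Big\langle\sum_i\pi_i^{\otimes2},\nabla\varphi(F_t)\Big\rangle+\sum_{k=2}^4E\langle\Xi_k,\nabla^k\varphi(F_t)\rangle,
$$
where
$$
\Xi_k=\sum_i\Big\{\frac{d_i^{k-1}N_i}{(k-1)!}+\frac{d_i^{k-2}M_i}{(k-2)!}\Big\}\otimes\tilde v_i^{\otimes(k-1)} .
$$
For $|\varphi|\le1$ and $t\ge\omega^2$, apply (A.6) to each remainder term at its shifted argument. The total remainder is $O(n^\varepsilon n\ell^3)=O(n^\varepsilon\sqrt{n\ell^3})$.

By (A.1) and (A.8), the tensors $\sum_i\pi_i^{\otimes2}$, $\Xi_3$ and $\Xi_4$ are $\prec\sqrt{n\ell^3}$. So is the difference between $\Xi_2$ and $\sum_i(d_iv_i^{\otimes2}+M_i)\otimes v_i$. This last sum has mean bounded by (A.9) and variance $O(n\ell^3)$. Now apply (A.6) and (A.5). ∎

### A.4 Proofs of the main results

**Proof of Theorem 1.** Part (a) follows from Lemmas 2 and 3, since both $|b|$ and the $L^2$ norm of the quadratic term are $O(\sqrt n\,\ell)$.

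For (b), put $W=T_n-\mathfrak b_n+\omega G'$, $\epsilon_n=\sqrt n\,\ell$, and $\varsigma_i^2=|v_i|^2/\ell\le1$. Consider the odd function
$$
f(x)=\sqrt{\frac\ell n}\sum_i\chi_i\Big\{\frac{v_i\cdot x}{\sqrt\ell}-e^{(1+\omega^2)\varsigma_i^2/2}\sin\frac{v_i\cdot x}{\sqrt\ell}\Big\}.
$$
It satisfies $|\nabla f|\lesssim1$, $\|\nabla^2f\|\lesssim(n\ell)^{-1/2}$, and $E\nabla f(G+\omega G')=0$.

To compute $Ef(W)$, replace $T$ by its expansion (A.3), at cost $O(n^\varepsilon R_n)$. For fixed $i$, the variable $v_i\cdot(T_n-\mathfrak b_n)/\sqrt\ell$ is then replaced by $L+B$, where
$$
L=\sum_j\lambda_je_j,\quad B=\sum_{j\ne k}\beta_{jk}e_je_k,\quad\lambda_j=\frac{v_i\cdot v_j}{\sqrt\ell},\quad\beta_{jk}=\frac{v_i\cdot Pq_{jk}}{\sqrt\ell}.
$$
Here $|\lambda_j|\le\sqrt\ell$, $\sum_j\lambda_j^2=\varsigma_i^2$, and $\sum_{j,k}\beta_{jk}^2\lesssim\ell$.

Write $\iota=\sqrt{-1}$. We have $E(e_je^{\iota\lambda_je_j})/Ee^{\iota\lambda_je_j}=\iota\lambda_j+O(\lambda_j^2)$. Expanding once in $B$ and using independence gives
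$$
Ee^{\iota(L+B)}=e^{-\varsigma_i^2/2}\Big\{1-\frac\iota6\sum_j\kappa_j\lambda_j^3-\iota\sum_{j,k}\beta_{jk}\lambda_j\lambda_k\Big\}+O(\ell).
$$
By (A.3), the double sum equals $-\frac12\sum_jc_j\lambda_j^3$. Hence
$$E\sin(L+B)=-\tfrac16e^{-\varsigma_i^2/2}\sum_j\chi_j\lambda_j^3+O(\ell).$$
Adding $\omega G'$ multiplies this by $e^{-\omega^2\varsigma_i^2/2}$. Summing over $i$ and using Lemma 1,
$$
Ef(W)=\frac{\mathcal S_n}{6\sqrt n\,\ell}+O(n^\varepsilon R_n)\gtrsim\epsilon_n .
$$
Part (a) and the Hessian bound give $|E\nabla f(W)|\lesssim\sqrt\ell$. Taylor's formula therefore shows that
$$
Ef(W+z)\gtrsim\epsilon_n\quad\text{whenever }|z|=O(\epsilon_n).\tag{A.10}
$$

Let $N$ be Gaussian with $W_2(W,N)\le\epsilon_n$, and take $z=-EN$. Then $|z|=O(\epsilon_n)$, and $Ef(N+z)=0$ because $f$ is odd. Thus (A.10) gives $W_2(W,N)\gtrsim\epsilon_n$. This proves the distance bound.

It remains to exclude coupling in probability. Suppose that $\epsilon_n\ge c$ along a subsequence, and that $|W-N_n|\to0$ in probability for Gaussian $N_n$. Every unit projection of $W$ has $L^2$ norm $O(\epsilon_n)$. The corresponding Gaussian projections of $N_n$ therefore have mean and standard deviation $O(\epsilon_n)$, uniformly in the direction.

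Take $z=-EN_n$, so that $|z|=O(\epsilon_n)$. By the Gaussian Poincaré inequality and part (a), both $f(N_n+z)$ and $f(W+z)$ have $L^2$ norm $O(\epsilon_n)$. Their difference, divided by $\epsilon_n$, is thus uniformly integrable and tends to zero in probability. Its mean tends to zero, contradicting (A.10). Sufficiency of $K=o(\sqrt n)$ follows from (a). ∎

**Proof of Theorem 2.** Apply Lemma 4 to the admissible array
$$
Pq_{ij}-\frac16\sum_k\chi_k(v_k\cdot v_i)(v_k\cdot v_j)v_k .
$$
Its hypothesis holds by (A.3), since $-c_i/2-\chi_i/6=-\kappa_i/6$. Let $F$ be the resulting vector, and recall that $PS=\sum_ie_iv_i$. Lemma 2 and the bound on the diagonal coefficients give
$$
T_n-\mathfrak b_n-F-\Lambda_n(PS)\prec R_n .\tag{A.11}
$$
Couple $G$ with the data so that $\|F-G\|_2\lesssim n^\varepsilon\sqrt{n\ell^3}$. Then $\|PS-G\|_2\lesssim\sqrt n\,\ell$. By (A.1),
$$
|\Lambda_n(PS)-\Lambda_n(G)|\lesssim\max_i|v_i\cdot(PS+G)|\;|PS-G| .
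$$
The maximum is $\prec\sqrt\ell$. This proves the first assertion.

For the second, note that $E\Lambda_n(G)=0$ and $E|\Lambda_n(G)|^2=\mathcal S_n/18$. In $\Lambda_n$, replace the function $t^2$ applied to $v_i\cdot x$ by its $C^1$ linear continuation outside a small fixed interval. Call the resulting field $\tilde\Lambda_n$.

Its Jacobian is symmetric with norm below one. Thus $x+\tilde\Lambda_n(x)$ is the gradient of a convex function, and is therefore an optimal transport map. Consequently,
$$W_2(G+\tilde\Lambda_n(G),G)=\|\tilde\Lambda_n(G)\|_2 .$$
Since $|v_i|^2\le\ell\lesssim n^{-1/3}$, we have $\|\tilde\Lambda_n(G)-\Lambda_n(G)\|_2=O(n^{-A})$ for every $A$. Finally, translating one of two centred laws by $\mathfrak b_n-z$ adds exactly $|\mathfrak b_n-z|^2$ to $W_2^2$. ∎

**Proof of Theorem 3.** Here $\Lambda_n=0$. Relation (A.11) does not use C6, so (a) and (b) follow from Lemma 4.

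In (c), $T_n=PS$ outside an event of probability $O(n^{-A})$. Use the $O(1)$-Lipschitz function
$$
f(x)=\sqrt{\ell/n}\sum_ie^{\varsigma_i^2/2}\cos(v_i\cdot x/\sqrt\ell).
$$
Let $\kappa^{(4)}$ be the fourth cumulant. Expanding the product of characteristic functions gives
$$
Ef(PS)-Ef(G)=\sqrt{\frac\ell n}\Big\{\frac{\kappa^{(4)}}{24\ell^2}\sum_{i,j}(v_i\cdot v_j)^4+O(n\ell^2)\Big\}.
$$
The last part of the proof of Lemma 1, with $\chi_i$ replaced by one, gives $\sum_{i,j}(v_i\cdot v_j)^3\gtrsim n\ell^2$. Also $\sum_{i,j}(v_i\cdot v_j)^2=d\le n\ell$. By the Cauchy–Schwarz inequality, $\sum_{i,j}(v_i\cdot v_j)^4\gtrsim n\ell^3$. Hence
$$|Ef(PS)-Ef(G)|\gtrsim\sqrt{n\ell^3},$$
which proves the $W_1$ bound.

Condition C6 implies a Poincaré inequality, which tensorizes. Thus $f(PS)$ and $f(G)$ have bounded variances. When $K\asymp n^{2/3}$, their means differ by at least a constant, so their difference cannot tend to zero in probability. ∎

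**Proof of Corollary 1.** With probability tending to one, all knot intervals of all covariates contain $O(n/K)$ observations. Then, uniformly in $k$ and $j$,
$$\sum_iB_{k,j}(Z_{ij})^2\lesssim n,\qquad\sum_i|B_{k,j}(Z_{ij})|\lesssim n/\sqrt K .$$
At the oracle estimator, Lemma 2 gives $\psi_i-e_i\prec\sqrt\ell$. Every inactive coordinate of the quasi-score is therefore $\prec\sqrt n$. With probability tending to one, every inactive block has norm below $n\lambda_n/2$.

The norm equivalence in Lemma 1 shows that each active $\hat h_j$ converges to $h_j$ in $L^2$. Outside the shrinking support of $b_1$, the $L^2$ norm of $\hat h_j$ is $O(|\hat\zeta_j|)$. Hence $|\hat\zeta_j|$ is bounded away from zero, and its SCAD penalty is locally constant.

The criterion is thus locally strictly concave in the active coordinates, with zero gradient there. In every inactive block, the initial slope $n\lambda_n$ of the penalty strictly dominates the score. This proves strict local maximality. ∎

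## References

Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics 186*.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields 178*.

Bonis, T. (2024). Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. *Electronic Journal of Probability 29*.

Cattaneo, M. D., M. H. Farrell, and Y. Feng (2020). Large sample properties of partitioning-based series estimators. *Annals of Statistics 48*.

Cordeiro, G. M. and P. McCullagh (1991). Bias correction in generalized linear models. *Journal of the Royal Statistical Society B 53*.

Courtade, T. A., M. Fathi, and A. Pananjady (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 55*.

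de la Peña, V. H. and E. Giné (1999). *Decoupling: From Dependence to Independence*. Springer.

Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation 43*.

Du, J., R. Cao, E. Kwessi, and Z. Zhang (2019). Estimation for generalized partially functional linear additive regression model. *Journal of Applied Statistics 46*.

Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Mathematica 256*.

Goldstein, L. and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability 7*.

He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis 73*.

Hougaard, P. (1982). Parametrizations of non-linear models. *Journal of the Royal Statistical Society B 44*.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: A refined analysis and new skew adjustment. Preprint.

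Lin, L., F. Su, W. Mou, P. Ding, and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint.

Liu, Y., Z. Wang, Y. Zheng, W. K. Härdle, and M. Tian (in press). Estimation and model selection procedures in generalized functional partially additive hybrid model with diverging number of covariates. *Statistica Sinica*. doi:10.5705/ss.202024.0358.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics 17*.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters 127*.

Otto, F. and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis 173*.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics 16*.

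Rio, E. (2011). Asymptotic constants for minimal distance in the central limit theorem. *Electronic Communications in Probability 16*.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Annals of Statistics 14*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning 8*.

Wang, L., X. Liu, H. Liang, and R. J. Carroll (2011). Estimation and variable selection for generalized additive partial linear models. *Annals of Statistics 39*.

Wilson, E. B. and M. M. Hilferty (1931). The distribution of chi-square. *Proceedings of the National Academy of Sciences 17*.

Yoshida, T. and K. Naito (2012). Asymptotics for penalized splines in generalized additive models. arXiv:1208.3920.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields 170*.
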